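# Switched Linear Ensemble Systems and Their Generic Kalman Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a sparse, switched linear ensemble can be controlled when the whole of it cannot. The ensemble has $q$ individual systems of dimension $n$ and $k$ subsystems. All of them share one sparsity pattern, their free entries are independent, and the switching signal is unrestricted. We give an exact minimum-cut formula for the generic dimension of the controllable subspace, which extends Hosoe's theorem from $k=1$ to every $k$. When the sum of the individual outputs is measured, a second formula gives the generic order of a minimal switched realization. Together with duality, these formulas give the generic sizes of all four blocks of the Kalman decomposition. Each is evaluated by one maximum flow, using a number of arithmetic operations that is polynomial in the size of the pattern and independent of $k$ and $q$. In contrast with the time-invariant case, the controllable dimension can be exponentially larger than that of every structurally controllable induced subsystem.

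## 1 Introduction

In ensemble control, one input is broadcast to many dynamically independent systems [1]. The individuals can be steered separately only because their parameters differ. If they are sparse, it is natural to ask what their sparsity pattern permits. Chen [2] settled the controllability question for time-invariant continuum ensembles.

Yin, Li, Du, Sinopoli and Chen [3] considered $q$ individuals that switch together among $k$ subsystems with a common pattern. They showed that the pattern admits a controllable ensemble if and only if every state node can be reached from an input and

$$k|N^\beta_{\rm in}(V')|+kq|N^\alpha_{\rm in}(V')|\ge q|V'|\quad\text{for every set } V' \text{ of state nodes}. \tag{1}$$

The notation is recalled in Section 2. They also found the least $k$, denoted $k^*$, for which (1) holds for all $q$.

When (1) fails, the criterion does not say whether one direction of the state space is lost or almost all of them are. We therefore ask: *how do the controllable part of the ensemble, and the part seen from input to output, depend on $k$ and $q$?* The contributions are as follows.

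1. Theorem 1 gives the generic dimension of the controllable subspace for every common pattern and every $(k,q)$. It also identifies the state variables that can be moved without moving any other.
2. Proposition 1 shows that this dimension is eventually affine in $q$. Its slope increases strictly with $k$ until it saturates.
3. Theorem 2 gives the generic order of a minimal realization of the map from the common input to the summed output.
4. Theorem 3 expresses both quantities as maximum flows in networks whose sizes do not depend on $k$ or $q$.

For time-invariant systems, these questions are a classical continuation of Lin's work [4], and we claim nothing new for $k=1$. Hosoe [5] proved that the generic controllable dimension is the largest number of accessible nodes covered by disjoint stems and cycles. Poljak [6] studied it through linkings in a time-expanded graph. See [7] for the matroid methods behind this theory and [8] for the individually controllable nodes.

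For a single switched system, the criterion for full controllability is due to Liu, Lin and Chen [9], with a complete proof by Zhang, Xia and Li [10]. The latter paper is the closest to ours. It allows different patterns for different subsystems, introduces multi-layer dynamic graphs, and bounds the generic controllable dimension, from below by covering nodes with generalized cacti. To our knowledge, no exact formula was known for $k\ge2$, even for $q=1$ and a common pattern, either for this dimension or for the minimal order. Structural averaged controllability [11] is a different weakening of ensemble controllability, in which only the mean state is steered.

Our upper bounds are cut bounds in the spirit of [6, 10]. The difficulty is to prove that they are attained, because the same parameters recur in every layer of a time-expanded graph and could cancel. Moreover, Example 1 shows that one cannot pass to a controllable induced subsystem. Instead, we differentiate the linear relations among the rows of the controllability matrix with respect to the parameters. Differentiating a generic relation is an old device, familiar from Terracini's lemma. The new step is a choice of relations for which the derivative reduces to a single term.

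Section 2 fixes notation and Section 3 states the results. Sections 4, 5 and 6 prove the three theorems, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Switched linear ensemble systems

Consider

$$\dot x_p=A_p[\sigma(t)]x_p+B_p[\sigma(t)]u\quad(p=1,\dots,q),\qquad y=\sum_{p=1}^q C_p[\sigma(t)]x_p, \tag{2}$$

where $x_p\in\mathbb R^n$, $u\in\mathbb R^m$, and $\sigma$ is any piecewise constant signal with values in $\{1,\dots,k\}$. Stacking the states gives a switched system on $\mathbb R^{nq}$ with matrices $A[\ell],B[\ell],C[\ell]$. For a word $w=\ell_1\cdots\ell_s$, put $A_w=A[\ell_1]\cdots A[\ell_s]$. For the empty word $\varepsilon$, put $A_\varepsilon=I$. A subspace is *invariant* if every $A[\ell]$ maps it into itself, acting on the right in the case of row vectors. Let

$$W=\sum_{w,\ell}\operatorname{im}A_wB[\ell],\qquad \mathcal N=\bigcap_{w,\ell}\ker C[\ell]A_w .$$

The subspace $W$ is the set of states reachable from the origin [12], and $\mathcal N$ is the unobservable subspace. The least dimension of a switched linear system with the same zero-state input–output map as (2) is $\dim W/(W\cap\mathcal N)$ [13]. This number is the rank of the Hankel matrix, whose blocks are $C[\ell']A_{w'}A_wB[\ell]$.

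### 2.2 Sparsity pattern, graph representation, and generic dimensions

A sparsity pattern is encoded by a digraph $G=(V,E)$ with $n$ state nodes $V^\alpha$, $m$ control nodes $V^\beta$, and output nodes $V^\gamma$. There is an edge $(u,v)$ when the $(v,u)$ entry of the corresponding matrix $A$, $B$ or $C$ is free. The other entries are zero. *Every triple $(A_p[\ell],B_p[\ell],C_p[\ell])$ has this same pattern, and no relation is imposed among free entries.*

For $T\subseteq V^\alpha$, let $N_{\rm in}(T)$ and $N_{\rm out}(T)$ be its sets of in- and out-neighbors. A superscript $\alpha$, $\beta$ or $\gamma$ restricts them to nodes of that type. We call $G$ *accessible* if every state node can be reached from a control node. We call it *coaccessible* if every state node can reach an output node.

Let $d(k,q)$ and $h(k,q)$ be the maxima of $\dim W$ and $\dim W/(W\cap\mathcal N)$ over all values of the free entries. Words of length less than $nq$ suffice in the definitions above, so both are ranks of finite polynomial matrices. The maxima are therefore attained *generically*, that is, outside a proper algebraic subset.

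Deleting the state nodes that no control node reaches does not change $d$. Deleting those that lie on no control-to-output walk does not change $h$. Thus the connectivity assumptions below lose no generality.

## 3 Main Results

### 3.1 The dimension of the controllable subspace

**Definition 1.** A *ladder* is a sequence $T=(T_0,\dots,T_n)$ of subsets of $V^\alpha$ with $T_n=\varnothing$. Its input and output costs are

$$c_{\rm in}(T)=\sum_{j=1}^n k^j\Big(|N^\beta_{\rm in}(T_{j-1})|+q\,|N^\alpha_{\rm in}(T_{j-1})\setminus T_j|\Big),$$

$$c_{\rm out}(T)=\sum_{j=1}^n k^j\Big(|N^\gamma_{\rm out}(T_{j-1})|+q\,|N^\alpha_{\rm out}(T_{j-1})\setminus T_j|\Big).$$

**Theorem 1.** *Let $G$ be accessible. For all $k,q\ge1$,*

$$d(k,q)=\min_T\big\{\,q|V^\alpha\setminus T_0|+c_{\rm in}(T)\,\big\}, \tag{3}$$

*where $T$ ranges over ladders. Among the sets $T_0$ of minimizing ladders there is a smallest one, $T_0^*$. Generically, $W$ contains the coordinate vector of state $v$ of individual $p$ if and only if $v\notin T_0^*$.*

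The criterion of [3] is the case $d(k,q)=nq$. If $V'$ violates (1), the ladder $(V',\varnothing,\dots,\varnothing)$ has value less than $nq$. If (1) holds, applying it successively to $T_0,T_1,\dots$ gives $q|T_0|\le c_{\rm in}(T)$ for every ladder.

### 3.2 Toward infinite $q$

Let

$$\rho_k=\min_T\Big\{|V^\alpha\setminus T_0|+\sum_{j=1}^n k^j|N^\alpha_{\rm in}(T_{j-1})\setminus T_j|\Big\}. \tag{4}$$

Let $\rho_\infty$ be the number of state nodes that lie on, or can be reached from, a cycle. Recall from [3] that $k^*$ is the maximum of $\lceil |V'|/|N^\alpha_{\rm in}(V')|\rceil$ over nonempty $V'\subseteq V^\alpha$. It may be infinite.

**Proposition 1.** *Let $G$ be accessible and put $M=m(k+k^2+\dots+k^n)$.*

1. *The function $q\mapsto d(k,q)$ is concave. There is an integer $e_k\in[0,M]$ such that $d(k,q)=\rho_kq+e_k$ for all $q\ge M$.*
2. *We have $\rho_k\le\rho_\infty$, and $\rho_{k+1}>\rho_k$ whenever $\rho_k<\rho_\infty$. Moreover, $\rho_k=n$ if and only if $k\ge k^*$.*

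*Proof.* Formula (3) is a minimum of affine functions of $q$, with integer slopes and with intercepts in $[0,M]$. The least slope is $\rho_k$. For $q\ge M$, the minimum is attained by a function of that slope, which proves item 1.

Let $D$ be the set of the $n-\rho_\infty$ state nodes not reachable from a cycle. Taking $T_0=D$ and $T_j=N^\alpha_{\rm in}(T_{j-1})$ gives a ladder for which the sum in (4) vanishes. Hence $\rho_k\le\rho_\infty$. Conversely, if that sum vanishes for some ladder, then no walk of length $n$ among state nodes ends in $T_0$, so $T_0\subseteq D$.

Now take a minimizer for $\rho_{k+1}$. If its sum vanishes, then $\rho_{k+1}=\rho_\infty$. Otherwise its value at $k$ is strictly smaller than at $k+1$, so $\rho_k<\rho_{k+1}$. The last assertion follows from the argument after Theorem 1, with the control terms omitted. ∎

Thus $\rho_k/n$ is the fraction of a large ensemble that can be controlled with $k$ subsystems.

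### 3.3 The order of a minimal realization

**Theorem 2.** *Let $G$ be accessible and coaccessible. For all $k,q\ge1$,*

$$h(k,q)=\min_{T,T'}\big\{\,q|V^\alpha\setminus(T_0\cup T'_0)|+c_{\rm in}(T)+c_{\rm out}(T')\,\big\}, \tag{5}$$

*where $T$ and $T'$ range over ladders.*

Theorem 1, applied to the reversed graph, gives the generic codimension $d'$ of $\mathcal N$. The four blocks of the Kalman decomposition then have generic sizes

$$h,\qquad d-h,\qquad d'-h,\qquad nq-d-d'+h .$$

### 3.4 Polynomial algorithms for Theorems 1 and 2

We construct two layered networks with node capacities.

- The network $\mathcal G_d$ has nodes $(v,j)$ for $v\in V^\alpha$, $0\le j\le n$, and for $v\in V^\beta$, $1\le j\le n$. Its sources are the copies of control nodes and the nodes of layer $n$. Its sinks are the nodes of layer $0$.
- The network $\mathcal G_h$ has these nodes and also $(v,j)$ for $v\in V^\alpha\cup V^\gamma$, $-n\le j\le-1$. It has the same sources. Its sinks are the copies of output nodes and the nodes of layer $-n$.

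In both networks, an edge goes from $(u,j)$ to $(v,j-1)$ whenever these nodes exist and $(u,v)\in E$. Edges have unlimited capacity. The node $(v,j)$ has capacity $qk^{|j|}$ if $v$ is a state node, and $k^{|j|}$ otherwise.

**Theorem 3.** *Under the hypotheses of Theorems 1 and 2, respectively, the maximum flows in $\mathcal G_d$ and $\mathcal G_h$ have values $d(k,q)$ and $h(k,q)$. Each can be computed with $O\big(n^2|V|(|V|+|E|)\big)$ arithmetic operations.*

The same proof shows that $\rho_k$ is the maximum flow in $\mathcal G_d$ with $q=1$ and the control nodes removed.

### 3.5 Examples and scope

**Example 1 (a chain of integrators).** Let $G$ be the path $\beta\to\alpha_1\to\dots\to\alpha_n\to\gamma$. In either network there are exactly $n$ source-to-sink paths. They are disjoint, and the $j$th starts at $(\beta,j)$. Hence

$$d(k,q)=\sum_{j=1}^n\min\{q,k^j\},\qquad h(k,q)=\sum_{j=1}^n\min\{q,k^j,k^{n+1-j}\}.$$

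For $k=1$, Hosoe's theorem can be restated as follows: the generic dimension is the largest number of accessible state nodes that, together with the control nodes, induce a graph satisfying the Hall-type condition. The analogous statement fails for $k\ge2$.

To see this, view the ensemble as a single system consisting of $q$ paths that leave $\beta$. A node set that induces a graph satisfying (1) for a single system must be closed under taking predecessors. It can contain at most $k$ out-neighbors of $\beta$, so it has at most $kn$ elements. For $(n,k,q)=(2,2,3)$ this gives $4$, whereas $d=5$. For $k=2$, $q=2^s$ and $n=2s$ it gives $4s$, whereas $d\ge(s+1)2^s$.

**Example 2 (two subsystems can nearly replace $k^*$).** Let $\alpha_0$ have a self-loop and receive the only input. Let $b$ otherwise disjoint paths, each with $t$ further nodes, leave $\alpha_0$. Then $n=1+bt$ and $k^*=b+1$.

In the network for $\rho_k$, all flow descends through the copies of $\alpha_0$. The flow bound for the nodes at distance at most $j$ from $\alpha_0$ passes through $(\alpha_0,j)$. The nodes at each positive distance absorb at most $b$ units. These are the only constraints, so

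$$\rho_k=\min_{0\le j\le t}\{k^j+(t-j)b\}.$$

In particular, $\rho_1=1$, while $\rho_2\ge n-b\lceil\log_2b\rceil$. For $t\gg\log b$, two subsystems control almost all of a large ensemble, although $b+1$ are needed to control all of it.

**Remark 1.** Individuals with different patterns are covered by applying the theorems with $q=1$ to the stacked graph. Subsystems with different patterns are not covered, and that problem contains a well-known difficulty.

Take a time-invariant pattern with controllable subspace $W_1$, and a set of target nodes. Add a copy $v'$ of each target $v$, and a second subsystem whose only edges are the $(v,v')$. Then $W=W_1\oplus A[2]W_1$. Thus $\dim W-\dim W_1$ is the generic rank of the output controllability matrix of the targets. This is the problem of Murota and Poljak [14], for which we know of no combinatorial formula.

## 4 Proof of Theorem 1

In Subsections 4.1–4.3, $G$ is any accessible digraph and $q=1$. In this case

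$$c_{\rm in}(T)=\sum_{j\ge1}k^j|N_{\rm in}(T_{j-1})\setminus T_j| .$$

We return to ensembles in Subsection 4.4.

Assign an indeterminate $a_{vu}[\ell]$ to each edge $(u,v)$ and each subsystem $\ell$. Let $\mathbb K$ be the field of real rational functions in these indeterminates. All linear algebra is now over $\mathbb K$, where ranks equal generic real ranks. The *support* of a subspace is the set of coordinates that do not vanish identically on it.

### 4.1 The upper bound

We regard the rows of the controllability matrix as functions on pairs (word, control node). For a state node $v$, put

$$f_v(w\ell,\beta)=(A_wB[\ell])_{v\beta},\qquad f_v(\varepsilon,\beta)=0 .$$

For a control node $\beta$, let $f_\beta$ be the indicator function of $(\varepsilon,\beta)$.

Define $X_\ell$ by $(X_\ell f)(\ell w,\beta)=f(w,\beta)$, with $X_\ell f=0$ on words that do not begin with $\ell$. The maps $X_\ell$ are injective and their images form a direct sum. For every state node $v$,

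$$f_v=\sum_{\ell=1}^k\ \sum_{u\in N_{\rm in}(v)}a_{vu}[\ell]\,X_\ell f_u . \tag{6}$$

For $U\subseteq V^\alpha\cup V^\beta$, let $L(U)=\operatorname{span}\{f_u:u\in U\}$ and $r(U)=\dim L(U)$. Then $\dim W=r(V^\alpha)$.

**Lemma 1.** *Every ladder satisfies $r(T_0)\le c_{\rm in}(T)$.*

*Proof.* By (6),

$$r(T_{j-1})\le k\,r(N_{\rm in}(T_{j-1}))\le k\big(|N_{\rm in}(T_{j-1})\setminus T_j|+r(T_j)\big).$$

Iterate and use $r(T_n)=0$. ∎

Since $r(V^\alpha)\le|V^\alpha\setminus T_0|+r(T_0)$, this proves "$\le$" in (3) for $q=1$.

Let $Z=W^\perp$ be the space of row vectors $z$ with $\sum_vz_vf_v=0$. It is invariant, and $zB[\ell]=0$ for all $z\in Z$. Write $Z(U)$ for the subspace of vectors in $Z$ supported in $U$.

Evaluation at the empty word shows that no $f_\beta$ takes part in a linear relation. Hence $r(U)=|U|-\dim Z(U)$. If $U'$ is the support of $Z(U)$, then $Z(U')=Z(U)$, and therefore

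$$r(U)=|U\setminus U'|+r(U'). \tag{7}$$

### 4.2 The uncontrollable part is nilpotent

**Lemma 2.** *If $z\in Z$ and $w$ has length at least $n$, then $zA_w=0$.*

*Proof.* Assume $Z\ne0$, and let $\bar A[\ell]$ be the matrix of $z\mapsto zA[\ell]$ in a fixed basis of $Z$.

*Proof that each $\bar A[\ell]$ is nilpotent.* This step is classical (see [7]), and we include the argument. Suppose that $\bar A[\ell]$ has an eigenvalue $\lambda\ne0$. Over $\mathbb K(\lambda)$, the matrix $Q=[\,A[\ell]-\lambda I\ \ B[\ell]\,]$ then has a nonzero left null vector. Choose one, $z$, whose support $U$ is minimal, and scale one of its entries to $1$.

The rows $U$ of $Q$ have rank $|U|-1$. Choose a set $J$ of $|U|-1$ columns on which these rows already have this rank. These columns determine $z$. Thus the entries of $z$ lie in the field generated over $\mathbb R$ by $\lambda$ and the indeterminates in the columns $J$.

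By accessibility, $|U\cup N_{\rm in}(U)|\ge|U|+1$, so this set contains two nodes outside $J$. Both belong to $N_{\rm in}(U)$, since a column $u\in U\setminus N_{\rm in}(U)$ would give $\lambda z_u=0$. In each of these two columns, the equation $zQ=0$ can be solved for one indeterminate of that column. So $\mathbb K(\lambda)$ is generated by $\lambda$ and all but two of the indeterminates. This is impossible, because its transcendence degree is the number of indeterminates.

*Proof that all products are nilpotent.* We use determinants with matrix arguments, as in [15]. Fix $s\ge1$, and let $\Xi_1,\dots,\Xi_k$ be $s\times s$ matrices of new indeterminates $\xi$. Since $Z$ is invariant,

$$\Delta:=\det\Big(I-\sum_\ell A[\ell]\otimes\Xi_\ell\Big)=\Delta_1\Delta_2,\qquad \Delta_1:=\det\Big(I-\sum_\ell\bar A[\ell]\otimes\Xi_\ell\Big),$$

with $\Delta_1,\Delta_2\in\mathbb K[\xi]$. Both factors equal $1$ at $\xi=0$. By Gauss's lemma, both are therefore polynomials in the $a_{vu}[\ell]$ as well.

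Fix $a=a_{vu}[\ell]$. If the edge $(u,v)$ lies on no cycle, then $\Delta$ does not involve $a$, and neither does $\Delta_1$.

Suppose instead that $(u,v)$ lies on a cycle. We have $\deg_a\Delta\le s$, since $a$ occurs in a single $s\times s$ block. Substitute $\Xi_\ell=I$ and $\Xi_{\ell'}=0$ for $\ell'\neq\ell$. By the first step, $\Delta_1$ becomes $1$. Hence $\Delta_2$ becomes $\det(I-A[\ell])^s$, which has degree exactly $s$ in $a$. Thus $\deg_a\Delta_2\ge s$, and again $\Delta_1$ does not involve $a$.

Setting every $a_{vu}[\ell]$ to zero makes $\Delta=1$, so $\Delta_1\equiv1$. Consequently $\sum_\ell\bar A[\ell]\otimes\Xi_\ell$ is nilpotent for all choices of the matrices $\Xi_\ell$.

Given $w=\ell_1\cdots\ell_s$, take $\Xi_\ell=\sum_{i:\,\ell_i=\ell}e_ie_{i+1}^\top$, with indices modulo $s$. After reordering coordinates, the $s$th power of the resulting matrix is block diagonal, and one block is $\bar A[\ell_1]\cdots\bar A[\ell_s]$. So every nonempty product of the $\bar A[\ell]$ is nilpotent.

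By Levitzki's theorem, a multiplicative semigroup of nilpotent matrices is simultaneously strictly triangularizable [16]. All products of length $n\ge\dim Z$ therefore vanish. ∎

**Lemma 3.** *Let $Z_*\subseteq Z$ be invariant, and let $v$ belong to its support. Then some $z\in Z_*$ satisfies*

$$z_v=1,\qquad (zA_w)_v=0\quad\text{for all } w\ne\varepsilon. \tag{8}$$

*Proof.* Take $z'\in Z_*$ with $z'_v\ne0$. By Lemma 2, there is a longest word $w$ with $(z'A_w)_v\ne0$. Rescale $z'A_w$. ∎

### 4.3 Construction of a tight ladder

The next lemma is the main step.

**Lemma 4.** *If $U$ is the support of an invariant subspace $Z_*\subseteq Z$, then $r(U)=k\,r(N_{\rm in}(U))$.*

*Proof.* Fix $u\in N_{\rm in}(U)$ and a subsystem $\ell$. Choose $v\in U$ with $(u,v)\in E$, and choose $z\in Z_*$ satisfying (8). Let $\partial=\partial/\partial a_{vu}[\ell]$ act entrywise. Whether $u$ is a state node or a control node, the product rule gives

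$$\sum_{x\in V^\alpha}z_x\,\partial f_x(w,\beta)=\sum_{w=w'\ell w''}(zA_{w'})_v\,f_u(w'',\beta).$$

By (8), only the term with $w'=\varepsilon$ survives. The right side is thus $(X_\ell f_u)(w,\beta)$. Differentiating the identity $\sum_xz_xf_x=0$ yields

$$X_\ell f_u=-\sum_x(\partial z_x)f_x .$$

Since $z$ vanishes outside $U$, so does $\partial z$. Hence $X_\ell f_u\in L(U)$. Together with (6), this proves

$$L(U)=\bigoplus_{\ell=1}^kX_\ell\,L(N_{\rm in}(U)).$$

Taking dimensions completes the proof. ∎

**Proposition 2.** *There is a ladder $T$ with the following properties.*

1. *The set $T_0$ is the support of $Z$, and the sets $T_j$ decrease strictly until they are empty.*
2. *We have $\dim Z=|T_0|-c_{\rm in}(T)$.*
3. *Every automorphism of $G$ that respects node types preserves each $T_j$.*

*Proof.* Define

$$Z_0=Z,\qquad T_j=\operatorname{supp}Z_j,\qquad Z_{j+1}=Z(N_{\rm in}(T_j)).$$

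Clearly $Z_1\subseteq Z_0$. If $Z_j\subseteq Z_{j-1}$, then $T_j\subseteq T_{j-1}$, and hence $Z_{j+1}\subseteq Z_j$. So both sequences decrease.

For $z\in Z_j$, the vector $zA[\ell]$ lies in $Z$ and is supported in $N_{\rm in}(T_j)$. Thus $zA[\ell]\in Z_{j+1}\subseteq Z_j$, and each $Z_j$ is invariant. (This is where the common pattern is used.) Lemma 4 and (7) now give

$$r(T_j)=k\big(|N_{\rm in}(T_j)\setminus T_{j+1}|+r(T_{j+1})\big). \tag{9}$$

Suppose that $T_{j+1}=T_j\ne\varnothing$. By accessibility, $N_{\rm in}(T_j)\setminus T_j$ is nonempty, so the right side of (9) exceeds the left. This contradiction proves item 1 and shows that $T_n=\varnothing$.

Iterating (9) gives $r(T_0)=c_{\rm in}(T)$. Since $\dim Z=|T_0|-r(T_0)$, item 2 follows.

Finally, an automorphism permutes the coordinates and the indeterminates. The resulting semilinear bijection maps $Z$ onto itself. By induction, it preserves every $Z_j$ and $T_j$. ∎

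### 4.4 Passage to the ensemble

Let $\hat G$ be the digraph of the stacked system. Its state set is $\hat V^\alpha=\{1,\dots,q\}\times V^\alpha$, and its control and output nodes are shared by the $q$ copies. It is accessible.

A ladder $T$ of $G$ lifts to the ladder $\hat T_j=\{1,\dots,q\}\times T_j$ of $\hat G$, padded with empty sets. The value of $\hat T$ in the single-system version of (3) equals the value of $T$ in (3). Lemma 1 therefore proves "$\le$".

Now apply Proposition 2 to $\hat G$. Every permutation of the individuals is an automorphism, so the resulting sets are lifts of sets $T_j^*\subseteq V^\alpha$. These decrease strictly until they are empty, so $T_n^*=\varnothing$. By item 2,

$$d(k,q)=nq-\dim Z=q|V^\alpha\setminus T_0^*|+c_{\rm in}(T^*),$$

which proves (3).

If $T$ is any minimizer, then equality holds in $r(\hat V^\alpha)\le|\hat V^\alpha\setminus\hat T_0|+r(\hat T_0)$. This means that $Z(\hat T_0)=Z$, and hence $T_0^*\subseteq T_0$. Lastly, a coordinate vector lies in $W$ exactly when its node is outside the support of $Z$. This is an equality of two ranks, so it holds over $\mathbb K$ if and only if it holds generically. ∎

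## 5 Proof of Theorem 2

We again begin with $q=1$ and work over $\mathbb K$. Transposing all matrices reverses $G$ and exchanges the roles of $Z$ and $\mathcal N$. Since $G$ is coaccessible, each result of Section 4 has a dual version for $\mathcal N$.

### 5.1 Proof that $h$ is at most the minimum

The Hankel matrix is a sum over $v\in V^\alpha$ of matrices of rank at most one. The term for $v$ is the product of column $v$ of the observability matrix and row $v$ of the controllability matrix.

Given $T$ and $T'$, split this sum over $T_0$, $T_0'\setminus T_0$, and the remaining nodes. By Lemma 1 and its dual, the three parts have ranks at most $c_{\rm in}(T)$, $c_{\rm out}(T')$ and $|V^\alpha\setminus(T_0\cup T_0')|$, respectively.

### 5.2 Proof that the minimum is attained

We first show that two of the Kalman blocks occupy different nodes.

**Lemma 5.** *The subspaces $W\cap\mathcal N$ and $(W+\mathcal N)^\perp$ have disjoint supports.*

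*Proof.* Both subspaces are invariant. Suppose that $v$ lies in both supports. By Lemma 3, some $z\in(W+\mathcal N)^\perp$ satisfies (8). By the dual lemma, some $x\in W\cap\mathcal N$ satisfies $x_v=1$ and $(A_wx)_v=0$ for all $w\ne\varepsilon$.

Consider the derivation

$$\partial=\sum_{\ell}\sum_{u\in N_{\rm in}(v)}a_{vu}[\ell]\,\frac{\partial}{\partial a_{vu}[\ell]} .$$

With $E_v=e_ve_v^\top$, we have $\partial A[\ell]=E_vA[\ell]$, $\partial B[\ell]=E_vB[\ell]$ and $\partial C[\ell]=0$.

Differentiating $zA_wB[\ell]=0$ gives

$$0=(\partial z)A_wB[\ell]+\sum_{w=w'w''}zA_{w'}E_vA_{w''}B[\ell]=(\partial z+e_v^\top)A_wB[\ell].$$

So $\partial z+e_v^\top$ annihilates $W$. In particular, $(\partial z)x=-x_v=-1$.

Differentiating $C[\ell]A_wx=0$ gives

$$0=C[\ell]A_w\,\partial x+\sum_{w=w'w'',\ w''\ne\varepsilon}C[\ell]A_{w'}E_vA_{w''}x=C[\ell]A_w\,\partial x .$$

So $\partial x\in\mathcal N$, and hence $z\,\partial x=0$.

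It follows that $\partial(zx)=-1$. But $zx=0$, a contradiction. ∎

For $P\subseteq V^\alpha$, let $Z^P$ and $\mathcal N^P$ be the largest invariant subspaces of $Z$ and $\mathcal N$, respectively, that vanish on $P$. If we attach a new control node to each node of $P$, then $Z$ is replaced by $Z^P$. If we attach a new output node to each, then $\mathcal N$ is replaced by $\mathcal N^P$. The new indeterminates merely extend the field, which changes neither dimensions nor supports.

**Lemma 6.** *For every $P\subseteq V^\alpha$, there are ladders $T,T'$ of $G$ with $T_0\cap P=T'_0\cap P=\varnothing$ and*

$$\dim Z^P=|T_0|-c_{\rm in}(T),\qquad \dim\mathcal N^P=|T'_0|-c_{\rm out}(T').$$

*Their sets decrease strictly until they are empty, and are preserved by all type-respecting automorphisms that preserve $P$.*

*Proof.* Apply Proposition 2 to the graph with the new control nodes. Every set of the resulting ladder lies in the support of $Z^P$, and so avoids $P$. The new control nodes therefore contribute nothing to the cost. The second assertion is dual. ∎

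We now add outputs in a way that does not change $h$. Define

$$P_0=\varnothing,\qquad P_{i+1}=\operatorname{supp}\,(W+\mathcal N^{P_i})^\perp .$$

Enlarging $P$ shrinks $\mathcal N^P$. By induction the sets $P_i$ increase, and so they stabilize at a set $P$.

Let $Y=W\cap\mathcal N$. We claim that $W\cap\mathcal N^{P_i}=Y$ for all $i$. This is clear for $i=0$. Assume it for $i$, and apply Lemma 5 to the graph with new outputs at $P_i$. We find that $Y$ vanishes on $P_{i+1}$. Since $Y$ is invariant, $Y\subseteq\mathcal N^{P_{i+1}}$, which proves the claim.

At the limit, $(W+\mathcal N^P)^\perp$ is an invariant subspace of $Z$ with support $P$. Conversely, every vector of $Z$ supported in $P$ annihilates both $W$ and $\mathcal N^P$. Hence $(W+\mathcal N^P)^\perp=Z^{V^\alpha\setminus P}$, and

$$h=\dim W-\dim(W\cap\mathcal N^P)=\dim(W+\mathcal N^P)-\dim\mathcal N^P=n-\dim Z^{V^\alpha\setminus P}-\dim\mathcal N^P .$$

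Apply Lemma 6 to the last two terms. It gives ladders with $T_0\subseteq P$ and $T_0'\subseteq V^\alpha\setminus P$ such that

$$h=n-|T_0|-|T_0'|+c_{\rm in}(T)+c_{\rm out}(T').$$

Since $T_0$ and $T_0'$ are disjoint, this proves (5) for $q=1$.

For general $q$, apply the argument to $\hat G$. Lifting pairs of ladders gives the upper bound. Permutations of the individuals preserve $W$ and $\mathcal N$ in the semilinear sense of Proposition 2. They therefore preserve each $P_i$, and hence both ladders. As in Subsection 4.4, these ladders are lifts of ladders of $G$, so the bound is attained. ∎

## 6 Proof of Theorem 3

Call a set of nodes a *cut* if it meets every source-to-sink path. It may contain sources and sinks. By the max-flow min-cut theorem, it suffices to identify the least capacity of a cut in $\mathcal G_h$ with (5), and in $\mathcal G_d$ with (3).

*From ladders to a cut.* Given $T$ and $T'$, let $\Gamma(T,T')$ consist of the following nodes:

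- $(v,0)$ for $v\in V^\alpha\setminus(T_0\cup T_0')$;
- $(u,j)$ for $1\le j\le n$ and $u\in N_{\rm in}(T_{j-1})\setminus T_j$;
- $(u,-j)$ for $1\le j\le n$ and $u\in N_{\rm out}(T'_{j-1})\setminus T'_j$.

Its capacity is the expression minimized in (5).

Every source-to-sink path contains a node $(v,0)$. If $v\notin T_0\cup T_0'$, this node is in $\Gamma(T,T')$. If $v\in T_0$, follow the path backward. No source $(u,j)$ has $u\in T_j$, so there is a first node $(u,j)$ with $u\notin T_j$. That node is in $\Gamma(T,T')$. If $v\in T'_0$, argue in the same way going forward. Thus $\Gamma(T,T')$ is a cut.

*From a cut to ladders.* Let $\Gamma$ be a cut. Let $T_j$ consist of the state nodes $v$ such that $(v,j)\notin\Gamma$ and no path avoiding $\Gamma$ leads from a source to $(v,j)$. Let $T_j'$ consist of the state nodes $v$ such that $(v,-j)\notin\Gamma$ and no path avoiding $\Gamma$ leads from $(v,-j)$ to a sink. Then $T_n=T'_n=\varnothing$.

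If $v\notin T_0\cup T_0'$, then $(v,0)\in\Gamma$, since otherwise some source-to-sink path would avoid $\Gamma$. If $u\in N_{\rm in}(T_{j-1})\setminus T_j$, then $(u,j)\in\Gamma$. Otherwise $(u,j)$ could be reached while avoiding $\Gamma$, and so could some $(v,j-1)$ with $v\in T_{j-1}$. The negative layers are symmetric. Hence $\Gamma\supseteq\Gamma(T,T')$.

For $\mathcal G_d$, the same two arguments apply with every $T_j'$ empty.

After each node is split into an edge, either network has $O(n|V|)$ nodes and $O(n(|V|+|E|))$ edges. A maximum flow can be found with a number of operations proportional to the product of these two numbers [17]. ∎

## 7 Conclusions and Outlooks

For switched linear ensembles with a common sparsity pattern and independent free entries, the generic sizes of the Kalman blocks are determined by minimum cuts. The cuts weight a node $j$ steps away by $k^j$. Condition (1) involves only one step, which is enough to decide full controllability. The later steps measure how much remains controllable when (1) fails.

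We have not treated parameters shared between individuals, or a prescribed bound on the number of switches. In the first case, one derivative affects several rows at once. In the second, the reachable subspace need not be invariant. Either extension would require a replacement for Lemma 4.
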